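# Exact Bit Requirements under Denial-of-Service for Nonlinear Systems with a Generic Controllable Leading Part of Even Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits per packet are needed to stabilize a class of nonlinear systems over an acknowledged channel subject to Denial-of-Service (DoS). The plant is noise-free and locally stabilizable, and its input is additive and unconstrained. Its drift is a homogeneous polynomial of even degree plus smooth terms of lower order. The leading part is controllable and satisfies a generic Lie-algebraic condition. Unforced solutions may escape in finite time. Stabilization means uniform boundedness and convergence from a known cube. Apart from cases of equality, we prove that it is possible exactly when two conditions hold: the delivered rate exceeds the entropy of the linearization, and the volume of the cube lies below the boundedness threshold of a scalar impulsive system built from the divergence of the drift. Within this class, the first condition implies the second whenever the plant is quadratic or its leading part is not divergence free. The linear bound then suffices for every initial cube and every attack burst length. The proof uses large open-loop inputs that reshape the uncertainty set while the channel is blocked.

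## 1 Introduction

This paper concerns feedback loops closed over networks that an adversary can jam. Two restrictions act together in such loops. Each packet carries finitely many bits, and Denial-of-Service (DoS) attacks decide which packets arrive. We use the attack model of De Persis and Tesi (2015), which limits only the frequency and the duration of DoS.

For linear plants the combined effect is well understood. Without attacks, the critical data rate is set by the unstable eigenvalues (Tatikonda and Mitter, 2004). Under DoS, it suffices to divide the corresponding bounds by the guaranteed fraction of successful transmissions (Feng et al., 2018). Wakaiki et al. (2017) treat output feedback.

For nonlinear plants without attacks, the eigenvalues of the linearization give the critical rate for local stabilization (Nair et al., 2004). For feedforward systems, the infimal rate can be approached semiglobally (De Persis, 2007). General designs for large initial sets rely on Lipschitz constants, together with input-to-state stability (Liberzon and Hespanha, 2005) or stabilizability alone (De Persis and Isidori, 2004). Lower bounds usually come from the growth of volumes; see Colonius and Hamzi (2020) and Kawan (2020). The two kinds of bounds can be far apart.

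Less is known for nonlinear plants under DoS. De Persis and Tesi (2014) consider unquantized feedback, with conditions that exclude finite escape during an attack. Kato et al. (2020) obtain local results with quantization. The closest work is that of Shi, Feng and Ishii (2021). They stabilize a prescribed cube of initial states with a number of bits that grows with a Lipschitz constant and with the length of attack bursts.

That work leaves two issues open. First, its authors note that a tight value for the number of bits is hard to obtain. In their example the theory asks for 16 bits, while 2 work in simulation. Second, their controller applies zero input until the first packet arrives, so the unforced solutions must survive the initial blackout. This already fails for $\dot x=x^2+u$ when the initial set is large.

In this paper, we settle both issues for a class of noise-free, locally stabilizable plants with additive, unconstrained inputs. The leading part of the drift must be a homogeneous polynomial of even degree, be controllable, and satisfy a generic condition on its Jacobians. The lower-order terms are arbitrary smooth functions.

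For these plants, the only feature of the controller's uncertainty that matters away from the origin is its volume $V$. With the best input, this volume obeys a scalar equation $\dot V=\Psi(V)$ determined by the divergence of the drift. Each delivered packet of $B$ bits divides it by $2^B$. Theorem 1 turns this into necessary and sufficient conditions, up to cases of equality, for uniform boundedness and convergence. The conditions are exact for each initial cube and each set of attack parameters. We also find the longest blackout that the plant can survive. To our knowledge, no exact bit requirement under DoS was available for plants with finite escape time.

The proof draws on several ideas from geometric control.

- Fast, large loops and time reversal come from the return method (Coron, 2007).
- Extracting new vector fields by scaling follows Jurdjevic and Kupka (1985).
- Steering a whole set with one input is ensemble control (Agrachev and Sarychev, 2019; Agrachev and Kazandjian, 2026).
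- For linear systems, it is known that parametric vibration or noise can leave the trace as the only obstruction to stability (Meerkov, 1980; Arnold et al., 1983).

Section 2 states the problem, and Section 3 describes the coding scheme. Section 4 constructs the open-loop inputs, and Section 5 proves the main theorem. Section 6 gives examples and counterexamples, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Notation

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $e_i$ for the unit vectors, and $\operatorname{vol}$ for Lebesgue measure. A box is a product of compact intervals. The cube of volume $V$ centered at the origin is $\mathcal C(V)$. The flow of a vector field $Y$ is $e^{tY}$, and $[Y,Z]=DZ\,Y-DY\,Z$. The real $n\times n$ matrices with zero trace form $\mathfrak{sl}_n$, and those with determinant one form $SL_n$.

### 2.2 Nonlinear Systems with a Leading Part of Even Degree

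Consider
$$\dot x=f(x)+Gu,\qquad f=P+r, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the matrix $G$ is constant, and $f$ is smooth with $f(0)=0$. Inputs are piecewise continuous, and no bound is imposed on them.

**Assumption 1.** The map $P\neq0$ is a homogeneous polynomial of even degree $p\ge2$, and $\|Dr(x)\|=o(|x|^{p-1})$ as $|x|\to\infty$. Every state of the leading system
$$\dot\xi=P(\xi)+Gv \tag{2}$$
can be steered to the origin in finite time.

**Assumption 2.** The matrix Lie algebra $\mathfrak g$ generated by $\{DP(a):a\in\mathbb R^n\}$ either (a) contains a Hurwitz matrix, or (b) equals $\mathfrak{sl}_n$.

**Assumption 3.** Some smooth feedback $u=k(x)$ with $k(0)=0$ makes the origin of (1) locally asymptotically stable.

In case (b) we have $\operatorname{div}P\equiv0$ and $n\ge2$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A=Df(0)$. The entropy of the linearization is
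$$h=\sum_i\max\{0,\operatorname{Re}\lambda_i\}.$$

**Remark 1.** Assumption 2 is automatic for $n=1$. For $n\ge2$, it holds whenever iterated commutators of the matrices $DP(a)$ span $\mathfrak{sl}_n$, because then $\mathfrak g=\mathfrak{sl}_n$ or $-I\in\mathfrak g$. This rank condition is met by $P=(x_2^p,\dots,x_n^p,x_1^p)$. Hence it holds outside a proper algebraic subset of all $P$, and also outside a proper algebraic subset of the divergence-free $P$. A condition of the same kind appears in the study of stochastic fluid models by Bedrossian et al. (2022).

The controllability in Assumption 1 is a real restriction. It holds if $G$ has rank $n$, but one input can be enough. Euler's equations for an asymmetric rigid body with one torque in general position are an instance (Crouch, 1984). ∎

The initial state satisfies $|x(0)|_\infty\le X$ for a known $X>0$. At each instant $t_j=j\Delta$, $j\ge0$, the encoder sends a word of $B\ge1$ bits. It chooses this word from the states and acknowledgments observed so far. Packets and acknowledgments have no delay. The controller is located at the actuator, and its input is a causal deterministic function of the received words and their arrival times.

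### 2.3 Time-constrained Denial-of-Service

A DoS signal is a sequence of disjoint intervals $\{a_i\}\cup[a_i,a_i+\ell_i[$ with $a_i,\ell_i\ge0$. A transmission succeeds if its instant lies in none of them. Let $\nu(\tau,t)$ count the $a_i$ in $[\tau,t]$, and let $\Xi(\tau,t)$ be the total length of DoS in $[\tau,t]$.

**Assumption 4 (DoS frequency and duration).** For all $0\le\tau\le t$,
$$\nu(\tau,t)\le\eta+\frac{t-\tau}{\tau_D},\qquad \Xi(\tau,t)\le\kappa+\frac{t-\tau}{T},$$
where $\eta,\kappa\ge0$ and $\tau_D,T>0$ are known, and $\sigma:=1-1/T-\Delta/\tau_D>0$.

Let $\mathcal D$ be the set of these signals. Let $N_j$ be the least number of successes among any $j$ consecutive instants, over all signals in $\mathcal D$. Since $N_{i+j}\ge N_i+N_j$, the worst-case delivery fraction
$$\sigma_*=\lim_{j\to\infty}N_j/j$$
exists. Part (i) below is essentially Lemma 3 of Feng et al. (2018).

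**Lemma 1.**

(i) $\sigma_*\ge\sigma$.

(ii) There is a constant $c$ such that, for each $j$, some signal in $\mathcal D$ has at most $N_j+c$ successes among $t_0,\dots,t_{j-1}$.

(iii) Given $T$, $\tau_D$ and $\sigma'>\sigma$, there are $\kappa,\eta$ and a signal in $\mathcal D$ with at most $\sigma'j$ successes among $t_0,\dots,t_{j-1}$ for every $j$.

*Proof.* (i) At most $1+\eta+j\Delta/\tau_D$ intervals meet a window of $j$ instants. An interval with length $\ell$ inside the window blocks at most $1+\ell/\Delta$ of them. Hence $N_j\ge\sigma j-\kappa/\Delta-\eta-1$.

(ii) Take a worst window, delete the intervals that start before it, and shift it to time zero. Assumption 4 is preserved. At most one deleted interval meets the window, and its length is at most $\kappa/(1-1/T)$.

(iii) Use a signal of period $q\Delta$ with $q$ large. In each period, block the first $\lfloor q/T\rfloor$ instants with one interval of length $\lfloor q/T\rfloor\Delta$. Block the next $\lfloor q\Delta/\tau_D\rfloor-1$ instants with pulses. Assumption 4 holds with $\kappa=q\Delta$ and $\eta=q$. The successes come last in each period, and there are at most $\sigma q+3\le\sigma'q$ of them. ∎

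**Definition 1.** An encoder and a controller *stabilize* (1) if all solutions with $|x(0)|_\infty\le X$, under all signals in $\mathcal D$, exist for $t\ge0$ and satisfy $|x(t)|\le\beta(t)$ for one bounded function $\beta$ with $\beta(t)\to0$.

Lyapunov stability is not part of this definition, and in general it cannot be. It would force $Gu=0$ during an initial blackout, since the state might be zero. Other initial states could then escape.

## 3 Quantized State Feedback

The quantization region will be a cube, described by its volume. For $V\ge0$ define
$$\Psi(V)=\max\Big\{0,\ \inf_S\int_S\operatorname{div}f(x)\,dx\Big\}, \tag{3}$$
where $S$ ranges over the bounded measurable sets of volume $V$. For $V>0$ put $\psi(V)=\Psi(V)/V$.

**Lemma 2.** The function $\Psi$ is convex and locally Lipschitz, with $\Psi(0)=0$. The function $\psi$ is continuous and nondecreasing, with $\psi(0^+)\le h$. Under Assumptions 1 and 2(a), $\Psi\equiv0$.

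*Proof.* Let $w$ be a convex combination of the indicator functions of two bounded sets. Choose a subset $S$ of their union, of volume $\int w$, on which $\operatorname{div}f$ takes its smallest values. Then $\int_S\operatorname{div}f\le\int w\operatorname{div}f$, which proves convexity.

Since $\Psi$ is also finite, nonnegative and zero at $0$, the regularity and monotonicity claims follow. Small balls around the origin give $\psi(0^+)\le\max\{0,\operatorname{tr}A\}\le h$.

In case (a), $\mathfrak g\not\subset\mathfrak{sl}_n$, so $\operatorname{div}P$ is a nonzero homogeneous polynomial of odd degree $p-1$. Hence $\operatorname{div}f<0$ far out in some open cone, which is a set of infinite volume. ∎

To each DoS signal we associate the scalar impulsive system
$$\dot V=\Psi(V),\qquad V(t_j)=\begin{cases}2^{-B}V(t_j^-)&\text{if $t_j$ is successful},\\ V(t_j^-)&\text{otherwise.}\end{cases} \tag{4}$$
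If $\bar V\ge V>0$ are two solutions under the same signal, their ratio is unchanged at jumps. Between jumps,
$$\frac{d}{dt}\ln\frac{\bar V}{V}=\psi(\bar V)-\psi(V)\ge0. \tag{5}$$

The *critical volume* $V^*\in[0,\infty]$ is the supremum of the values $V(0^-)$ for which the solutions of (4) are bounded on $[0,\infty[$, uniformly over $\mathcal D$. It depends on the plant only through $\Psi$.

Suppose that $(2X)^n<V^*$. Choose $V_0\in\,](2X)^n,V^*[$ and numbers
$$(2X)^n/V_0=\theta_0<\theta_1<\theta_2<\dots<1.$$
Using the acknowledgments, the encoder and the controller both run (4) from $V(0^-)=V_0$. They maintain
$$x(t_j)\in\mathcal C\big(\theta_jV(t_j^-)\big), \tag{6}$$
which holds for $j=0$. The scheme has two stages, separated by a small volume $V_{\rm loc}>0$ fixed in Section 5.

*Stage a)* While $V(t_j^-)>V_{\rm loc}$, the encoder cuts the cube in (6) into $2^B$ congruent slabs and sends the index of one that contains the state. Whether or not the packet arrives, the controller then knows a box of volume $\theta_jV(t_j)$ containing $x(t_j)$. On $[t_j,t_{j+1}[$ it applies one input that steers this whole box into $\mathcal C(\theta_{j+1}V(t_{j+1}^-))$.

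*Stage b)* Once $V(t_j^-)\le V_{\rm loc}$, both sides switch permanently to a local zooming scheme.

The main task is to show that the inputs of Stage a) exist.

## 4 Open-loop Control of the Uncertainty during DoS

By Liouville's formula, if one input acts on all points of a compact set, its image $S_t$ satisfies
$$\frac{d}{dt}\operatorname{vol}S_t=\int_{S_t}\operatorname{div}f. \tag{7}$$
So the volume grows at least at the rate $\Psi$ wherever $\Psi$ is positive. The key result says that this rate can be approached, and that the set can be returned to a cube at no further cost.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $K$ be a box of positive volume. Suppose that the solution of $\dot V=\Psi(V)$, $V(0)=\operatorname{vol}K$, exists on $[0,\tau]$, where $\tau>0$. Then for every $W>V(\tau)$ there is an input on $[0,\tau]$ that steers all points of $K$ into $\mathcal C(W)$. In case (a), this holds for every $W>0$.

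We first introduce some terminology. A continuous map $\varphi$, defined on an open subset of $\mathbb R^n$, is *realizable in time* $\tau\ge0$ if the following holds. For every compact subset of its domain and every $\varepsilon>0$, some input with duration within $\varepsilon$ of $\tau$ steers each point $x$ of the subset to within $\varepsilon$ of $\varphi(x)$. If $\tau=0$, we call $\varphi$ *instant*.

The zero input realizes $e^{\tau f}$ in time $\tau$. We also use three elementary rules.

- **(R1)** A composition of realizable maps is realizable, and the times add. This follows from uniform continuity on compact neighborhoods.
- **(R2)** If $\varphi_i$ is realizable in time $\tau_i\to\tau$, and $\varphi_i\to\varphi$ uniformly on compact subsets of the domain of $\varphi$, then $\varphi$ is realizable in time $\tau$.
- **(R3)** Let $Y(t,y)$ and $D_yY(t,y)$ be continuous. Suppose that $\varphi_{t,s}(y)=y+sY(t,y)+o(s)$ as $s\downarrow0$, uniformly on compact sets. If every $\varphi_{t,s}$ is instant, so is the flow of $Y$. If every $\varphi_{t,s}$ is realizable in time $s$, the flow over an interval of length $\tau$ is realizable in time $\tau$.

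Rule (R3) follows from (R1), (R2) and the convergence of Euler's method with local errors $o(s)$.

Let $\mathcal G$ be the connected matrix Lie group with Lie algebra $\mathfrak g$.

**Lemma 3.** Under Assumption 1, the map $x\mapsto Mx+b$ is instant for all $M\in\mathcal G$ and $b\in\mathbb R^n$.

*Proof.* Consider (2) together with its variational equation,
$$\dot\xi=P(\xi)+Gv,\qquad\dot\Phi=DP(\xi)\Phi, \tag{8}$$
on $\mathbb R^n\times\mathcal G$, starting at $(0,I)$. Call an input a *loop* if it returns $\xi$ to $0$. Let $\mathcal S\subset\mathcal G$ be the set of final values of $\Phi$ over all loops.

*Step 1: $\mathcal S$ is a group.* Concatenation shows that $\mathcal S$ is closed under products. Let $v$ be a loop on $[0,\ell]$. Since $P$ is even and $DP$ is odd, the input $v(\ell-t)$ produces the solution
$$\big(-\xi(\ell-t),\ \Phi(\ell-t)\Phi(\ell)^{-1}\big).$$
This is a loop with final matrix $\Phi(\ell)^{-1}$. The same reversal, applied to Assumption 1, shows that every state of (2) is reachable from $0$.

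*Step 2: $\mathcal S=\mathcal G$.* Let $\mathcal L$ be the Lie algebra generated by the fields $P+Gv$, $v\in\mathbb R^m$. Its constant fields form a subspace that contains the range of $G$. If $a$ is in this subspace, bracketing $P$ with $a$ a total of $p$ times shows that $P(a)$ is too. Solutions of (2) from $0$ therefore stay in the subspace, so it is all of $\mathbb R^n$.

Bracketing $P$ with $a$ only $p-1$ times gives the linear field $(p-1)!\,DP(a)\xi$. Thus $\mathcal L$ also contains all linear fields with matrix in $\mathfrak g$. The lift $Y\mapsto(Y(\xi),DY(\xi)\Phi)$ preserves brackets. Hence the Lie algebra of (8) spans the tangent space $\mathbb R^n\times\mathfrak g$ at $(0,I)$.

Under this rank condition, Krener's construction (Agrachev and Sachkov, 2004, Chapter 8) gives $n+\dim\mathfrak g$ constant input values with the following property. When they are applied in succession with durations $s=(s_1,s_2,\dots)$, the end point of (8) is a local diffeomorphism of $s$ at some $s^*$ with positive entries.

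Append a fixed input that steers the $\xi$-component of the end point at $s^*$ to $0$. Its flow is a local diffeomorphism. The end points of the resulting inputs thus fill a neighborhood of some point $(0,M_*)$. So the subgroup $\mathcal S$ has an interior point, and it equals the connected group $\mathcal G$.

Finally, append a fixed loop with matrix $MM_*^{-1}$, and restrict $s$ to a suitable $n$-dimensional affine subspace through $s^*$. We obtain a family of inputs $v_s$ such that $v_{s^*}$ is a loop with matrix $M$, and the final value of $\xi$ is a local diffeomorphism of $s$ at $s^*$.

*Step 3: scaling.* Put $x(t)=\lambda\xi(\lambda^{p-1}t)$ and $u(t)=\lambda^pv(\lambda^{p-1}t)$. Then (1) becomes
$$\dot\xi=P(\xi)+\lambda^{-p}r(\lambda\xi)+Gv.$$
By Assumption 1, the middle term tends to zero in $C^1$ on compact sets as $\lambda\to\infty$.

Let $E_\lambda(\xi_0,s)$ be the end point of this system from $\xi_0$ under $v_s$, and let $E_\infty$ be that of (2). Near $(0,s^*)$, the maps $E_\lambda$ and $\partial_{\xi_0}E_\lambda$ converge uniformly to $E_\infty$ and $\partial_{\xi_0}E_\infty$. The map $E_\infty(0,\cdot)$ is a local diffeomorphism that vanishes at $s^*$. Brouwer's theorem therefore gives $s_\lambda\to s^*$ with $E_\lambda(0,s_\lambda)=b/\lambda$.

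The corresponding input of (1) has duration $O(\lambda^{1-p})$. It steers $x$ to
$$\lambda E_\lambda(x/\lambda,s_\lambda)=b+\int_0^1\partial_{\xi_0}E_\lambda(\vartheta x/\lambda,s_\lambda)\,x\,d\vartheta .$$
This tends to $b+Mx$ uniformly on compact sets. ∎

In case (b) we have $\mathcal G=SL_n$, so these affine maps cannot reduce volume. They do, however, give access to nonlinear maps. The next proof builds divergence-free fields from shears, in the spirit of Andersén (1990).

**Lemma 4.** Under Assumptions 1 and 2(b), the flow of every smooth, possibly time-dependent, divergence-free field on $\mathbb R^n$ is instant.

*Proof.* Let $\mathcal E$ be the set of smooth fields $Z$ such that $e^{tZ}$ is instant for every real $t$. Applying (R3) to products and commutators of flows shows that $\mathcal E$ is a Lie algebra. By (R2) and Gronwall's inequality, it contains every smooth locally uniform limit of its elements. By Lemma 3, it contains the divergence-free affine fields and is invariant under conjugation by $SL_n$.

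There is a vector $a$ such that $a$ and $P(a)$ are linearly independent. Otherwise $P(x)=q(x)x$ off the origin, with $q$ homogeneous of degree $p-1$. Then $0=\operatorname{div}P=(n+p-1)q$, contradicting $P\ne0$.

Choose $M\in SL_n$ with first column $a$ and last column $cP(a)$, where $c\ne0$. Set $M_\lambda=M\operatorname{diag}(\lambda,1,\dots,1,\lambda^{-1})$. Uniformly on compact sets,
$$f(M_\lambda y)=\lambda^p\big(y_1^pP(a)+o(1)\big),$$
and hence
$$\lambda^{-p-1}M_\lambda^{-1}f(M_\lambda y)\to c^{-1}y_1^pe_n .$$
For $t\ge0$, the time-$t$ flow of the field on the left is $M_\lambda^{-1}\circ e^{t\lambda^{-p-1}f}\circ M_\lambda$. It is realizable in time $t\lambda^{-p-1}$. By (R2), the forward flow of $c^{-1}y_1^pe_n$ is instant.

Conjugation by $\operatorname{diag}(-1,1,\dots,1,-1)$ reverses the sign of this field, because $p$ is even. So $y_1^pe_n\in\mathcal E$, and brackets with $e_1$ give $y_1^2e_n\in\mathcal E$.

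The divergence-free homogeneous polynomial fields of degree $l$ form an irreducible representation $\mathcal H_l$ of $SL_n$ (Fulton and Harris, 1991, Section 15.3). So $\mathcal H_l\subset\mathcal E$ as soon as one nonzero element of $\mathcal H_l$ lies in $\mathcal E$. This is the case for $l=2$. The identity
$$[\,y_1^2e_n,\ y_1^le_1-l\,y_1^{l-1}y_ne_n\,]=-(l+2)\,y_1^{l+1}e_n$$
gives it for all larger $l$ by induction.

Given a smooth divergence-free field, approximate it in $C^1$ on a large cube by a polynomial field $Z$. Then $Z-(\int_0^{y_1}\operatorname{div}Z)\,e_1$, with integration in the first variable, is a divergence-free polynomial approximation. Thus $\mathcal E$ contains all smooth divergence-free fields. Rule (R3) covers time-dependent ones. ∎

Next we move the cube to where the divergence is smallest. Rearranging small cells in this way is a standard device; compare Brenier and Gangbo (2003).

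**Lemma 5.** Let Assumptions 1 and 2(b) hold, and let $V,\varepsilon>0$. There is a smooth volume-preserving diffeomorphism $\varphi$ of $\mathbb R^n$, with $\varphi$ and $\varphi^{-1}$ instant, such that
$$\int_{\mathcal C(V)}(\operatorname{div}f)\circ\varphi<\Psi(V)+\varepsilon .$$

*Proof.* Choose a bounded set $S$ of volume $V$ with $\int_S\operatorname{div}f<\Psi(V)+\varepsilon$. Divide $\mathcal C(V)$ into $q^n$ equal cubic cells of side $\ell$, and extend this grid to $\mathbb R^n$. By approximation in measure within a fixed ball, we may take $q$ large and assume that $S$ is a union of exactly $q^n$ grid cells.

Let $c_l$ and $c_l'$ be the centers of the cells of $\mathcal C(V)$ and of $S$. There are smooth paths $c_l(t)$, $t\in[0,1]$, from $c_l$ to $c_l'$ whose mutual distances in the maximum norm are always at least $\ell$. Indeed, since $n\ge2$, we can first choose paths that never collide. Multiply them by a large constant. Then precede them by a uniform dilation of the initial centers, and follow them by a uniform contraction onto the final centers.

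Let $\chi$ be a smooth function supported in the open cell centered at $0$, and equal to one on a smaller concentric cell. For $w\in\mathbb R^n$ define
$$(Z_w(y))_i=\frac1{n-1}\sum_j\frac{\partial}{\partial y_j}\big[\chi(y)(w_iy_j-w_jy_i)\big].$$
This field is divergence free by antisymmetry. It vanishes outside the cell and equals $w$ on the smaller cell.

Let $\varphi$ be the time-one map of $\sum_lZ_{\dot c_l(t)}(y-c_l(t))$. By Lemma 4, $\varphi$ and $\varphi^{-1}$ are instant. The map $\varphi$ translates the smaller cell at $c_l$ to the one at $c_l'$. Moreover, $\varphi(\mathcal C(V))$ lies in a ball that does not depend on $\chi$. As the smaller cell fills the whole cell, the integral in the statement therefore tends to $\int_S\operatorname{div}f$. ∎

*Proof of Proposition 1.* It suffices to find $W'<W$ such that, for every $\tau'\in\,]0,\tau[$, some map realizable in time $\tau'$ sends $K$ into $\mathcal C(W')$. Indeed, we can then choose an input of duration slightly below $\tau$ that brings $K$ very close to $\mathcal C(W')$. We apply zero input for the remaining time, which is too short for the state to leave $\mathcal C(W)$.

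*Case (a).* If $N\in\mathfrak g$ is Hurwitz, then $e^{tN}\in\mathcal G$ tends to zero. So the zero map is instant, by Lemma 3 and (R2). Composing with $e^{\tau'f}$, which fixes the origin, realizes it in time $\tau'$.

*Case (b).* By Lemma 3, an instant affine map takes $K$ onto $\mathcal C(V(0))$. Fix $W'\in\,]V(\tau),W[$. Choose $\varepsilon>0$ so small that the increasing solution of
$$\dot U=\Psi(U)+\varepsilon,\qquad U(0)=V(0),$$
satisfies $U(\tau)\le W'$.

By Lemma 5, continuity and compactness, $[0,\tau']$ splits into finitely many intervals, on each of which a single $\varphi$ satisfies
$$\int_{\mathcal C(U(t))}d(y)\,dy<\dot U(t),\qquad d:=(\operatorname{div}f)\circ\varphi. \tag{9}$$
Consider one such interval $[\tau_1,\tau_2]$, and write $\mathcal C(U(t))=[-a(t),a(t)]^n$.

Let $d_i(t,y_1,\dots,y_i)$ be the mean of $d$ over $(y_{i+1},\dots,y_n)\in[-a,a]^{n-i}$. Then $d_n=d$, and (9) reads $d_0<n\dot a/a$. Define a field $Y$ on $\mathbb R^n$ by
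$$Y_i(t,y)=\frac{d_0(t)}{n}\,y_i+\int_{-a(t)}^{y_i}(d_i-d_{i-1}),$$
where the integration is in the $i$th variable.

The divergence of $Y$ telescopes to $d$. The integral vanishes at $y_i=\pm a$, so on these faces $\pm Y_i=d_0a/n<\dot a$. Hence the flow of $Y$ maps $\mathcal C(U(\tau_1))$ into $\mathcal C(U(\tau_2))$.

It remains to realize this flow. Since $\varphi$ preserves volume, the field $\tilde f=(D\varphi)^{-1}f\circ\varphi$ also has divergence $d$. Thus $Y(t,\cdot)-\tilde f$ is divergence free. By Lemmas 4 and 5, the map
$$e^{s(Y(t,\cdot)-\tilde f)}\circ\varphi^{-1}\circ e^{sf}\circ\varphi=\mathrm{id}+sY(t,\cdot)+O(s^2)$$
is realizable in time $s$. By (R3), the flow of $Y$ is realizable in time $\tau_2-\tau_1$. Composing over the intervals sends $K$ into $\mathcal C(U(\tau'))\subset\mathcal C(W')$. ∎

Proposition 1 already determines the longest blackout that can be survived.

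**Corollary 1.** Let Assumptions 1 and 2 hold, and put
$$\tau^*=\int_{(2X)^n}^\infty\frac{dV}{\Psi(V)}\in\,]0,\infty].$$
There is an input under which all solutions with $|x(0)|_\infty\le X$ exist on $[0,\tau]$ if and only if $\tau<\tau^*$. In case (a), a periodic input keeps all of them bounded forever.

*Proof.* The number $\tau^*$ is the escape time of $\dot V=\Psi(V)$ from $(2X)^n$. Proposition 1 gives sufficiency. If $\tau^*<\infty$, then $\Psi>0$ on $[(2X)^n,\infty[$, and (7) gives necessity by comparison. In case (a), take $W=(2X)^n$ in Proposition 1 and repeat the input. ∎

**Remark 2.** For a linear plant, an open-loop input only translates the uncertainty set. Proposition 1 is thus a purely nonlinear effect. It replaces the law $\dot L=FL$ used by Shi et al. (2021) for the side of the quantization cube, where $F$ is a Lipschitz constant. In terms of volume, their law is $\dot V=nFV$. ∎

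## 5 Asymptotic Stabilization under DoS

Throughout this section, Assumptions 1–4 hold. We first analyze the two stages of the scheme under the condition
$$B>\frac{h\Delta}{\sigma_*\ln2}. \tag{10}$$
We then prove the matching lower bounds.

**Lemma 6.** Suppose that (10) holds, $0<V_0<V^*$ and $V_{\rm loc}>0$. There is $J$ such that, for every signal in $\mathcal D$, the solution of (4) from $V_0$ has $V(t_j^-)\le V_{\rm loc}$ for some $j\le J$.

*Proof.* Choose $\mu>1$ with $\mu V_0<V^*$. Let $C$ bound the solutions $\bar V$ from $\mu V_0$. By (5), $\bar V\ge\mu V$ at all times.

Suppose that $V(t_i^-)>V_{\rm loc}$ for $i=0,\dots,j$. On $[0,t_j[$, the solution $V$ then lies in $\mathcal I=[2^{-B}V_{\rm loc},C]$, and (5) gives
$$\int_0^{t_j}\big(\psi(\mu V)-\psi(V)\big)\,dt\le\ln(C/V_{\rm loc}).$$

Choose $\varepsilon>0$ with $(h+\varepsilon)\Delta<\sigma_*B\ln2$. If $\psi(\mu U)=\psi(U)$, convexity makes $\Psi$ linear on $[0,\mu U]$, so $\psi(U)=\psi(0^+)\le h$. Hence $\psi(\mu U)-\psi(U)$ is bounded away from zero on the compact set $\{U\in\mathcal I:\psi(U)\ge h+\varepsilon\}$. There is therefore a constant $C'$ such that
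$$\psi(U)\le h+\varepsilon+C'\big(\psi(\mu U)-\psi(U)\big),\qquad U\in\mathcal I.$$
Integrating $\frac{d}{dt}\ln V=\psi(V)$ and counting the jumps gives
$$\ln\frac{V_{\rm loc}}{V_0}\le(h+\varepsilon)j\Delta+C'\ln\frac{C}{V_{\rm loc}}-N_jB\ln2 .$$
The right-hand side does not depend on the signal, and it tends to $-\infty$ as $j\to\infty$. ∎

Stage b) adapts the usual local zooming argument (compare Nair et al., 2004) to DoS.

**Lemma 7.** Under (10), there are $\rho>0$, an encoder and a controller with the following property. When started at any instant $t_j$ with $|x(t_j)|\le\rho$, they keep $x$ bounded and drive it to zero. Both properties are uniform in the initial state, the signal in $\mathcal D$ and the starting instant.

*Proof.* Let $s_1,\dots,s_n$ be the singular values of $e^{A\tau}$. The image of the unit ball under $e^{A\tau}$ can be covered by at most $C_n\prod_i\max\{1,s_i\}$ balls of radius $1/4$. The product is the largest norm of an exterior power of $e^{A\tau}$, so it equals $e^{h\tau+o(\tau)}$. By (10), we can fix $\tau=q\Delta$ such that $2^{BN_q}$ balls suffice.

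Divide time into frames of length $\tau$. Both sides keep an estimate $\bar x$ and a range $L$, initially $0$ and $\rho$. Within a frame,
$$u=k(\bar x),\qquad\dot{\bar x}=f(\bar x)+Gk(\bar x).$$
Suppose that the error $\tilde x=x-\bar x$ satisfies $|\tilde x|\le L$ at the start of a frame. The encoder selects a center $c$ of the cover with $|e^{A\tau}\tilde x-Lc|\le L/4$. It sends the index of $c$ in $N_q$ packets, repeating each until it is acknowledged. All of them arrive within the frame. At its end, both sides replace $\bar x$ by $\bar x+Lc$ and $L$ by $L/2$.

The error obeys $\dot{\tilde x}=(A+R(t))\tilde x$, where $R$ is small when $x$ and $\bar x$ are small. So there is $\rho_0>0$ with the following property. If $|\bar x|,|\tilde x|\le\rho_0$ at the start of a frame, the error before the update differs from $e^{A\tau}\tilde x$ by at most $|\tilde x|/4$. The bound $|\tilde x|\le L$ then holds again after the update.

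By Assumption 3, the nominal closed loop has a smooth local Lyapunov function $\Lambda$. After reducing $\rho_0$, the values $\bar x_i$ at the starts of the frames satisfy
$$\Lambda(\bar x_{i+1})\le\Lambda(\bar x_i)-\alpha(|\bar x_i|)+C\rho\,2^{-i}$$
whenever $|\bar x_i|,\rho\le\rho_0$. Here $\alpha$ is of class $\mathcal K$, and $C$ does not depend on $\rho$. For small $\rho$, induction gives $\Lambda(\bar x_i)\le2C\rho$, $|\bar x_i|\le\rho_0$ and $|\tilde x_i|\le\rho2^{-i}$ for all $i$.

Summing gives $\sum_i\alpha(|\bar x_i|)\le2C\rho$. For each $i\ge1$, some $l\in[i,2i]$ thus has $\alpha(|\bar x_l|)\le2C\rho/i$. After frame $l$, the value of $\Lambda$ can rise by at most $2C\rho2^{-i}$. So $\bar x$, and with it $x$, tends to zero uniformly. ∎

The next two lemmas apply to arbitrary encoders and controllers. Both are volume arguments of the classical kind.

**Lemma 8.** If (1) is stabilized, then $(2X)^n\le V^*$.

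*Proof.* All solutions stay in one closed ball. By continuous dependence, so do limits of solutions that share an input.

Fix a signal in $\mathcal D$. For a sequence of received words, let $S_t$ be the closure of the set of states at time $t$ that are consistent with it. At a successful instant, this closure is the union of the closures belonging to the $2^B$ possible words. We choose a word whose closure has at least $2^{-B}$ of the volume. Between instants, one input acts on all of $S_t$, so (7) holds.

Let $V$ solve (4) from $(2X)^n$. By (3), (7) and comparison, $\operatorname{vol}S_t\ge V(t)$ up to the first instant $t_j$, if there is one, with $\Psi(V(t_j))=0$. After such an instant, $V$ never increases. So $V$ never exceeds the volume of the ball. ∎

**Lemma 9.** If (1) is stabilized, then $\sigma_*B\ln2\ge h\Delta$.

*Proof.* Assume $h>0$ and fix $\varepsilon>0$. We claim that there are $a,C>0$ such that, for every input and every $j$, the compact set $Q$ of states whose solutions stay in $\{|x|\le a\}$ on $[0,t_j]$ satisfies
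$$\operatorname{vol}Q\le Ce^{-(h-\varepsilon)j\Delta}. \tag{11}$$

Split $\mathbb R^n=E_+\oplus E_0$ according to the eigenvalues of $A$ with positive and nonpositive real part. Put $M=e^{A\Delta}$. Choose Euclidean norms on the two subspaces such that $|Mz_+|\ge\mu_+|z_+|$ and $|Mz_0|\le\mu_0|z_0|$, with $\mu_+>\mu_0\ge1$.

Let $z$ be the difference of two solutions from $Q$. The input cancels in its equation. Over one sampling period, $z$ therefore changes to $z'=Mz+w$, where
$$|w_+|,\,|w_0|\le\vartheta\max\{|z_+|,|z_0|\},$$
and $\vartheta\to0$ as $a\to0$. For small $\vartheta$, the inequality $|z_0|\le|z_+|$ is preserved, and it implies $|z'_+|\ge(1-\vartheta)|Mz_+|$.

Take a slice of $Q$ parallel to $E_+$. Let $Q_i$ be the projection onto $E_+$ of its image at time $t_i$. By the last inequality, $MQ_i$ is the image of $Q_{i+1}$ under a map with Lipschitz constant $(1-\vartheta)^{-1}$. For volumes in $E_+$, this gives
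$$\operatorname{vol}Q_{i+1}\ge(1-\vartheta)^ne^{h\Delta}\operatorname{vol}Q_i .$$
The set $Q_j$ lies in a fixed ball. Fubini's theorem now gives (11) for small $a$.

Choose $i$ such that $\beta(t)\le a$ for $t\ge t_i$. For $j>i$, take the signal of Lemma 1(ii). The controller then produces at most $2^{B(N_j+c)}$ inputs on $[0,t_j[$.

For each input, the closure of the set of initial states that produce it is mapped at time $t_i$ into a set of the form (11), with $j-i$ in place of $j$. The Jacobian determinant of this map has a positive lower bound independent of $j$ and of the input, since all solutions stay in one ball. Therefore
$$(2X)^n\le C'\,2^{BN_j}e^{-(h-\varepsilon)j\Delta},$$
with $C'$ independent of $j$. Let $j\to\infty$ and then $\varepsilon\to0$. ∎

We can now state the main result.

**Theorem 1.** Consider system (1) with unconstrained inputs under Assumptions 1–4, and let $V^*$ be the critical volume of (4). If
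$$B>\frac{h\Delta}{\sigma_*\ln2}\qquad\text{and}\qquad(2X)^n<V^*, \tag{12}$$
then some encoder and controller with $B$ bits per packet stabilize the system in the sense of Definition 1. If either inequality in (12) is strictly reversed, none do.

*Proof.* The second statement follows from Lemmas 8 and 9.

For the first, take $\rho$ from Lemma 7. Choose $V_{\rm loc}$ so that $\mathcal C(V_{\rm loc})$ lies in the ball of radius $\rho$, and use the scheme of Section 3.

By (5), the solution of $\dot V=\Psi(V)$ from $\theta_jV(t_j)$ is at most $\theta_jV(t_{j+1}^-)$ after time $\Delta$. This is strictly less than $\theta_{j+1}V(t_{j+1}^-)$. Proposition 1 therefore supplies the inputs of Stage a), and (6) holds by induction.

By Lemma 6, Stage a) ends within $J$ periods. It uses finitely many inputs, each acting on a compact box, so the state is uniformly bounded during this stage. At its end $|x|\le\rho$, and Lemma 7 completes the proof. ∎

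The theorem also gives the number of bits that works for all initial cubes and burst lengths. Put $\psi_\infty=\sup_{V>0}\psi(V)\in[0,\infty]$.

**Corollary 2.** Let Assumptions 1–3 hold. Fix $T$ and $\tau_D$ with $\sigma>0$, and define
$$B^*=\frac{\Delta\max\{h,\psi_\infty\}}{\sigma\ln2}.$$

(i) If $B>B^*$, the system can be stabilized for every $X,\kappa,\eta$, by a design that depends on them.

(ii) If $B<B^*$, there are $X,\kappa,\eta$ for which it cannot be stabilized.

(iii) Suppose that $\operatorname{div}P\not\equiv0$, or that $f$ is a quadratic polynomial. Then $B^*=h\Delta/(\sigma\ln2)$, and the first inequality in (12) implies the second.

*Proof.* (i) On $[t_{j-1},t_j[$ we have $V(t)\le V(0^-)e^{\psi_\infty j\Delta}2^{-BN_j}$. So $V^*=\infty$ whenever $\psi_\infty\Delta<\sigma_*B\ln2$. Now use $\sigma_*\ge\sigma$ and Theorem 1.

(ii) Choose $\sigma'>\sigma$ with $\sigma'B\ln2<\Delta\max\{h,\psi_\infty\}$. Take $\kappa,\eta$ and the signal from Lemma 1(iii), so that $\sigma_*\le\sigma'$. If the maximum is $h$, Lemma 9 applies.

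Otherwise choose $U$ with $\gamma:=\psi(U)\Delta-\sigma'B\ln2>0$. Start (4) at $2^BU$. Induction gives $V(t_j^-)\ge2^BUe^{\gamma j}$ and $V(t_j)\ge U$. Hence $V^*\le2^BU$, and Lemma 8 applies for large $X$.

(iii) If $\operatorname{div}P\not\equiv0$, we are in case (a), and $\psi_\infty=0$ by Lemma 2. If $f$ is quadratic with $\operatorname{div}P\equiv0$, then $\operatorname{div}f\equiv\operatorname{tr}A$. In both cases $\psi_\infty\le h$, and the estimate in (i) applies. ∎

**Remark 3.** Shi et al. (2021) require, among other conditions,
$$B>\frac{nF\max\{\Delta,\ \kappa+\eta\Delta\}}{\sigma\ln2}.$$
Their constant $F$ satisfies $nF\ge h$. It is computed on a set containing all unforced solutions up to time $(\kappa+\eta\Delta)/\sigma$, so it is undefined if one of them escapes earlier. For the plants in Corollary 2(iii), the number of bits need not depend on $F$, $X$, $\kappa$ or $\eta$. The bound is that of the linearized plant (compare Feng et al., 2018). Unlike the linearization-based results of Kato et al. (2020), it holds on arbitrarily large initial sets. ∎

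**Remark 4.** Theorem 1 does not contain the theorem of Shi et al., which also covers odd degrees and inputs that are not additive. Moreover, the saving in bits has a price. In Stage a), the inputs and the excursions of the state between sampling instants can be very large. They are uniformly bounded, but the proof gives no useful estimate of the bound. ∎

## 6 Examples

Consider a model of explosive three-wave interaction with two inputs:
$$\begin{aligned}\dot x_1&=x_2x_3+g(|x|)x_1+u_1,\\ \dot x_2&=x_1x_3+g(|x|)x_2+u_2,\\ \dot x_3&=x_1x_2+g(|x|)x_3+x_1.\end{aligned} \tag{13}$$
In its leading system, $x_1$ and $x_2$ can be led to zero along arbitrary smooth curves, and $\int x_1x_2$ can be given any value. So Assumption 1 holds for the functions $g$ used below.

The matrices $DP(a)$ are the symmetric matrices with zero diagonal. Their commutators span the antisymmetric matrices, so $\mathfrak g=\mathfrak{sl}_3$. The linearization is controllable, which gives Assumption 3. For $g\ge0$, the unforced solution from $(X,X,X)$ escapes no later than time $1/X$.

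*A quadratic plant.* Let $g\equiv1$, so that $h=\psi_\infty=3$. Take $\Delta=0.1$ and $\sigma=0.41$, as in the example of Shi et al. Then $B^*\approx1.06$. Two bits per packet suffice for all $X,\kappa,\eta$, and one bit does not. With their values $\kappa=0.3$ and $\eta=1.3$, their bound is already undefined for $X=2$.

*A plant for which bursts matter.* Let $g(s)=\ln(1+s^2)$, so that $h=0$. The divergence is radial and increasing, so centered balls attain the infimum in (3). Writing $V=4\pi\varrho^3/3$, system (4) becomes
$$\dot\varrho=\varrho\ln(1+\varrho^2),$$
with $\varrho$ multiplied by $2^{-B/3}$ at each success.

This equation has no finite escape. Hence every blackout can be survived, although the unforced plant blows up. The gaps between successes are bounded, so some finite $B$ satisfies (12) for each $X,\kappa,\eta$.

On the other hand, $\frac{d}{dt}\ln\varrho\ge2\ln\varrho$. Thus $\varrho$ is unbounded if $\ln\varrho>B\ln2/(3(1-e^{-2\Delta}))$ just before some sampling instant. If the attacker can delay the first success until time $\tau$, stabilization requires
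$$B\ge3(1-e^{-2\Delta})\,e^{2\tau}\log_2\varrho_0,\qquad \varrho_0=(6/\pi)^{1/3}X.$$
For $\varrho_0>1$, the number of bits must grow exponentially with the length of the blackout.

*The degree must be even.* Consider
$$\dot x_1=x_2^p+u_1,\qquad\dot x_2=x_1^p+u_2.$$
For every $p\ge2$ we have $\mathfrak g=\mathfrak{sl}_2$, $\Psi\equiv0$ and $h=0$. For even $p$, one bit per packet suffices for all $X,\kappa,\eta$.

For $p=3$, let $z$ be the difference of the solutions from $(X,X)$ and $-(X,X)$ under a common input. Then $\dot z_1\ge z_2^3/4$ and $\dot z_2\ge z_1^3/4$, so one of the solutions escapes by time $1/(2X^2)$. No number of bits helps against a longer initial blackout.

*Stabilizability cannot replace controllability.* Consider
$$\dot x_1=4x_1x_2+u,\qquad\dot x_2=x_1^2-x_2^2 .$$
The virtual control $x_1=x_2e^{-x_2}$ globally stabilizes the second equation, so backstepping gives a smooth globally stabilizing feedback. The Jacobians generate all $2\times2$ matrices, so Assumption 2(a) holds. However, the half-plane $x_2>0$ is forward invariant.

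Let $S_t$ be the image of $[-X,X]\times[0,X]$ under any input, and put $w(t)=\int_{S_t}x_2\,dx$. Since $\operatorname{div}(x_2(f+Gu))=|x|^2$, we have $\dot w=\int_{S_t}|x|^2dx$. Splitting the integral that defines $w$ at $|x|=\dot w^{1/4}$ gives $w\le C\dot w^{3/4}$. As $w(0)=X^3$, some solution escapes within a time of order $1/X$, whatever the input.

## 7 Conclusions

We have considered noise-free, locally stabilizable plants with additive unconstrained inputs and a generic controllable leading part of even degree. Up to cases of equality, we have found the exact number of bits needed for uniform boundedness and convergence under DoS. It is determined by the unstable eigenvalues at the origin and by one scalar impulsive system. For these plants, finite escape of the unforced solutions is not in itself an obstacle, because the controller can act on the whole uncertainty set while the channel is blocked.

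Several questions remain open. Assumption 2 excludes some cascades, as well as Hamiltonian leading parts in dimension four or more. For these, invariants other than volume may matter. It would also be useful to know how the required number of bits grows when inputs or transients are bounded, or when disturbances are present.
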